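# QUASI-POLYNOMIAL BOUNDS FOR THE PARAMETRIC ANALYSIS OF TWO SINGLE MACHINE SCHEDULING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the data of $\mu$ out of $n$ jobs depend linearly on one parameter. We determine how often the optimal solutions of two classical single machine problems can change as the parameter varies. If $\mu$ is fixed and only processing times vary, then in the worst case the minimum number of late jobs changes $\Theta(n^{\lfloor\log_2\mu\rfloor})$ times, and the shortest remaining processing time sequence changes $\Theta(n^{\lfloor\log_2\mu\rfloor+1})$ times. If all jobs may vary, then both worst-case counts are $n^{\Theta(\log n)}$. For the late jobs problem, we decide in quasi-polynomial time whether a given sequence is optimal throughout an interval of parameter values. Under the Exponential Time Hypothesis, the exponent of this running time is optimal up to a constant factor. This holds even when due dates are fixed and every processing time changes at rate $-1$, $0$ or $1$. For fixed due dates and fixed $\mu$, the exponent is $\log_2\mu+O(1)$, and its leading constant is optimal under the Strong Exponential Time Hypothesis.

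**Key Words and Phrases:** scheduling, sensitivity analysis, parametric analysis, late jobs, SRPT, Exponential Time Hypothesis.

---

One cause can alter the data of several jobs at once. A change in the grade of a raw material, for instance, may lengthen some jobs and shorten others. The data then move along a line, and the planner needs to know what happens to the optimal solution on the way. Parametric analysis finds the range over which the current solution is optimal, steps into the next range, and repeats. Its usefulness depends on how many ranges there are. This paper counts them for two problems that are solved by greedy rules in $O(n\log n)$ time.

Our starting point is the work of Hall and Posner (2001). For a single change in the data, they compute the range of the optimal cost for $1||\sum U_j$, using a forward and a backward recursion. They also compute the range of the optimal sequence for $1|r_j,pmtn|\sum C_j$. For other models, they study simultaneous changes that depend on one another. We combine these topics. The number of ranges of these two problems under dependent changes does not seem to have been studied.

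The closest earlier results concern shortest paths with arc lengths that are linear in a parameter. Gusfield (1980) bounds the number of breakpoints by $n^{O(\log n)}$, and Carstensen (1983) gives a matching lower bound. Mulmuley and Shah (2001) simplify her construction, and Gajjar and Radhakrishnan (2019) make it planar. Foschini *et al.* (2014) obtain the same order for time dependent paths. Our upper bound adapts Gusfield's halving argument. Our lower bound shares the general plan of these constructions, in which each level of a recursion uses a few copies of the previous level and multiplies the number of ranges by a large factor.

There is an important difference. When a parameter affects only a linear objective, a solution is optimal on an interval exactly when it is optimal at both ends. Continued optimality is then easy to check, however many breakpoints there are. Processing times affect which sets of jobs can be on time, and we show that checking continued optimality then becomes hard.

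Within scheduling, Kolen *et al.* (1994) count the assignments that list heuristics produce when one processing time varies. Daniels and Sarin (1989) consider late jobs with controllable processing times, and Goldberg and Shabtay (2026) consider them under budgeted uncertainty. The negative results for sensitivity analysis of Van Hoesel and Wagelmans (1999) and Hall and Posner (2001) apply to problems that are themselves *NP*-hard.

Section 1 gives the notation, the questions and a summary of the answers. Section 2 treats the number of late jobs, and Section 3 treats preemptive total completion time. Section 4 proves the conditional lower bounds on running time. Section 5 lists some open problems.

## 1 Preliminaries

This section defines parametric instances and states the questions that we ask about them.

### 1.1 Notation

One machine processes jobs $1,\dots,n$. Job $j$ has a processing time $p_j$, and either a due date $d_j$ or a release date $r_j$. Problem $1||\sum U_j$ minimizes the number of late jobs. A set of jobs can be on time, with or without preemption, if and only if it is on time in earliest due date (EDD) order. Problem $1|r_j,pmtn|\sum C_j$ minimizes total completion time with preemption. It is solved by the shortest remaining processing time (SRPT) rule. We break SRPT ties by earlier release date, and then by index.

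In a *parametric instance*, all data are affine functions of a real parameter $\Delta$ in a closed bounded interval $I$. Throughout $I$, processing times are positive and dates are nonnegative. Let $\delta_j$ be the slope of $p_j$, and let $z^*(\Delta)$ be the optimal cost. A job is *moving* if any of its data depend on $\Delta$. There are at most $\mu\ge1$ moving jobs, and we write
$$L=\lfloor\log_2\mu\rfloor .$$
For computational statements, the coefficients and the ends of $I$ are rational, and $\Lambda$ is the binary length of the input.

For a function $\varphi$ on $I$, the *number of changes* $\mathrm{ch}(\varphi)$ is the largest $q$ for which there exist $\Delta_0<\dots<\Delta_q$ with $\varphi(\Delta_{i-1})\ne\varphi(\Delta_i)$ for all $i$. Given several functions, $I$ can be partitioned into at most $1+\sum\mathrm{ch}(\varphi)$ intervals on which all of them are constant. Intervals may be single points.

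### 1.2 From One Range to All Ranges

We consider three questions.

**A.** How often can $z^*$ change for $1||\sum U_j$?

**B.** How often can the SRPT sequence change, and how many breakpoints can $z^*$ have, for $1|r_j,pmtn|\sum C_j$?

**C.** How much time is needed to solve the following problem?

**STABILITY.** Given a parametric instance of $1||\sum U_j$ on $I=[0,K]$, and a sequence $\pi^*$ that is optimal at $\Delta=0$, is $\pi^*$ optimal for every $\Delta\in I$?

STABILITY is the decision form of question Q4.1 of Hall and Posner (2001), for changes along a line.

### 1.3 Overview of Results

Table 1 gives the worst-case answers.

| | Fixed $\mu$, only processing times move | $2\le\mu\le n$, any data move | Theorems |
|---|---|---|---|
| A | $\Theta(n^{L})$ | $n^{\Theta(\log\mu)}$ | 1, 3 |
| B | $\Theta(n^{L+1})$ | $n^{\Theta(\log\mu)}$ | 4, 5 |
| C, algorithm | $n^{L}\Lambda^{O(1)}$ | $n^{O(\log\mu)}\Lambda^{O(1)}$ | 2 |

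Table 1: Answers to Questions A, B and C.

Thus, when only processing times move, the degree rises by one each time the number of moving jobs doubles. Theorem 6 gives conditional lower bounds for Question C. Under the Exponential Time Hypothesis, the exponent cannot be $o(\log\mu)$. Under the strong form of that hypothesis, it cannot be $(1-\epsilon)\log_2\mu+O(1)$.

## 2 The Number of Late Jobs

We first bound the number of changes and derive an algorithm. Then, we show that instances of $1||\sum U_j$ can simulate simple programs, and use such programs to prove a matching lower bound.

### 2.1 An Upper Bound

For use in Section 3, this subsection lets the machine start at an affine time $d_0$, and allows negative times. Until Theorem 1, assume that $d_0\le d_1\le\dots\le d_n$ throughout $I$.

For $0\le a\le b\le n$, let $\nu(a,b)$ be the maximum number of jobs from $a+1,\dots,b$ that can be on time when the machine starts at $d_a$. For given $a$ and $b$, and for $a\le t\le b$ and $c\ge0$, define:

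- $f_t(c)$, the earliest time at which exactly $c$ of the jobs $a+1,\dots,t$ can be completed on time, starting at $d_a$;
- $g_t(c)$, the latest start time, not exceeding $d_t$, from which exactly $c$ of the jobs $t+1,\dots,b$ can be completed on time.

Here $f_t(c)=\infty$ if $c>\nu(a,t)$, and $g_t(c)=-\infty$ if $c>b-t$. Apart from indexing, these are the value functions of Algorithm DPSLACK of Hall and Posner (2001). We need two preliminary results.

**Lemma 1** *On an interval where $\nu(a,u)$ is constant for $a<u\le t$, each $f_t(c)$ is concave in $\Delta$ or identically $\infty$. On an interval where $\nu(u,b)$ is constant for $t\le u<b$, each $g_t(c)$ is convex in $\Delta$ or identically $-\infty$.*

Proof. We have $f_t(0)=d_a$. For $1\le c\le\nu(a,t)$,
$$f_t(c)=\min\{f_{t-1}(c),\ f_{t-1}(c-1)+p_t\}. \tag{1}$$
No due date test is needed in (1). If the second term exceeds $d_t$, then some on-time set of size $c$ avoids job $t$, so the first term is at most $d_{t-1}\le d_t$.

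Similarly, $g_t(c)=d_t$ for $c\le\nu(t,b)$. For $\nu(t,b)<c\le b-t$,
$$g_t(c)=\max\{g_{t+1}(c),\ g_{t+1}(c-1)-p_{t+1}\}. \tag{2}$$
Indeed, a start time $s\le d_t$ is feasible if and only if $s\le g_{t+1}(c)$ or $s+p_{t+1}\le g_{t+1}(c-1)$, and the start time $d_t$ is not feasible.

On the stated intervals, the case that applies does not depend on $\Delta$. The lemma follows by forward induction on (1) and backward induction on (2). $\square$

**Lemma 2** *Let $a<h\le b$. Let $J$ be an interval on which $\nu(a,t)$ is constant for $a<t<h$, and $\nu(t,b)$ is constant for $h\le t<b$. Then, for each $c$, the set $\{\Delta\in J\mid\nu(a,b)<c\}$ is an interval, possibly empty.*

Proof. Job $h$ is either late or on time. Therefore, $\nu(a,b)<c$ if and only if
$$f_{h-1}(c_1)-g_h(c_2)>0\quad\text{whenever } c_1+c_2=c,$$
$$f_{h-1}(c_1)+p_h-g_h(c_2)>0\quad\text{whenever } c_1+c_2=c-1.$$
By Lemma 1, each left side is concave or identically $\infty$ on $J$. Each inequality therefore defines an interval, and so does their intersection. $\square$

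**Theorem 1** *Consider a parametric instance of $1||\sum U_j$ with at most $\mu$ moving jobs.*

*i. If the due dates and the start time are fixed, then $\mathrm{ch}(z^*)<2(3\mu n)^L$.*

*ii. In general, $\mathrm{ch}(z^*)<(3n^2)^{L+3}$.*

Proof. For part i, delete the jobs that are due before $d_0$, and index the others in EDD order. Let $Y(u)$ be the maximum of $1+\mathrm{ch}(\nu(a,b))$ over the pairs $a,b$ for which at most $u$ of the jobs $a+1,\dots,b$ move.

Deleting those moving jobs gives an instance that does not depend on $\Delta$, and reduces $\nu(a,b)$ by at most $u$. Hence, $\nu(a,b)$ takes values among $u+1$ consecutive integers. When $u=1$, it is also monotone. Thus, $Y(1)\le2$.

For $2\le u\le\mu$, choose $h$ so that each of $a+1,\dots,h-1$ and $h+1,\dots,b$ contains at most $\lfloor u/2\rfloor$ moving jobs. The hypothesis of Lemma 2 involves fewer than $n$ functions. They partition $I$ into at most $nY(\lfloor u/2\rfloor)$ intervals. On each interval, Lemma 2 shows that each of the $u$ relevant thresholds $c$ is crossed at most twice. Consequently,
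$$Y(u)\le(2u+1)\,n\,Y(\lfloor u/2\rfloor)\le3\mu n\,Y(\lfloor u/2\rfloor).$$
Applying this inequality $L$ times proves part i.

For part ii, cover $I$ by at most $2n^2$ intervals on which the order of $d_0,\dots,d_n$ is fixed, and argue in the same way on each. If none of the jobs $a+1,\dots,b$ moves, then $\nu(a,b)$ is a monotone function of $d_a$. Hence, $Y(0)\le n+1$. There are at most $n$ thresholds, so $Y(u)\le3n^2Y(\lfloor u/2\rfloor)$ for $u\ge1$. The total number of intervals is at most $2n^2(n+1)(3n^2)^{L+1}\le(3n^2)^{L+3}$. $\square$

We now return to start time 0. The Moore–Hodgson algorithm (Moore, 1968) adds jobs in EDD order. Whenever the job just added is late, it discards a longest retained job. After $t$ additions, the retained set is a largest on-time subset of the first $t$ jobs.

The *record* of a run consists of the EDD order, the order of the processing times, and the set of additions at which a job is discarded. Ties are broken by index. The record determines the output. The values of $\Delta$ that produce a given record are the solutions of $O(n)$ strict or weak linear inequalities, so they form an interval.

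**Algorithm SWEEP**

0. Let $\Delta'$ be the left end of $I$.
1. Run the Moore–Hodgson algorithm at $\Delta'$, and output its solution. If $\Delta'$ is the right end of $I$, then stop.
2. Run it just to the right of $\Delta'$, by comparing affine functions first by value at $\Delta'$ and then by slope. Output the solution and the interval of its record.
3. Set $\Delta'$ to the right end of this interval, and go to Step 1.

**Theorem 2** *SWEEP finds an optimal sequence for every $\Delta\in I$ in $n^{O(\log2\mu)}\Lambda^{O(1)}$ time. If the due dates are fixed, then the time is $(3\mu n)^L\Lambda^{O(1)}$. STABILITY can be solved within the same bounds.*

Proof. Let $Z$ be the applicable bound in Theorem 1. The two orders in the record change $O(n^2)$ times. For a given EDD order, a job is discarded at addition $t$ exactly when $\nu(0,t)=\nu(0,t-1)$. Applying Theorem 1 to each prefix shows that there are $O(n^3Z)$ records.

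Each execution of Step 2 finds a new record. Each $\Delta'$ is an end of $I$, or the zero of an affine function whose coefficients are signed sums of input numbers. Thus, every iteration takes polynomial time.

Finally, the cost of a given sequence changes at most $n$ times, at points that are easily computed. It can therefore be compared with $z^*$ on all of $I$. $\square$

**Remark 1** If the due dates are fixed and no two $\delta_j$ have opposite signs, then every $\nu(0,t)$ is monotone. There are then only $O(n^2)$ records, and SWEEP runs in polynomial time.

### 2.2 Instances that Simulate Programs

A *program* is a list of instructions that act on one real register $y$. There are two kinds of instruction.

- A *shift* has an integer coefficient $c$, and adds $c\Delta$ to $y$.
- A *step* has a nonempty finite set of integer pairs $(\theta,s)$, called *options*. An option is *available* if $y\le\theta$. The step adds to $y$ the smallest $s$ among the available options. If no option is available, then the program *fails*.

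A program that does not fail *succeeds*. A shift with coefficient $c$ can be replaced by $|c|$ shifts with coefficient $1$ or $-1$.

**Lemma 3** *Consider a program with $T\ge2$ instructions, and let $I=[0,K]$. There is a parametric instance of $1||\sum U_j$ with integer coefficients and fixed due dates that has one fixed job for each option, and one job with $\delta_j=c$ for each shift with coefficient $c$. For every $\Delta\in I$ and every machine start time $y\in[-4,4]$, it has the following properties.*

*i. The maximum number of on-time jobs is $T$ if the program succeeds from register value $y$, and is $T-1$ otherwise.*

*ii. A sequence $\pi^*$, which is independent of $\Delta$ and $y$, has exactly $T-1$ on-time jobs.*

*Properties i and ii can also be obtained, with the same number of jobs, when only due dates move.*

Proof. For a shift, write $s=c\Delta$. Let $B_0\ge4$ be an integer that bounds every $|\theta|$ and $|s|$ on $I$. Set
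$$B=(T+2)B_0,\qquad D=4B,\qquad e_t=Dt(t+1)/2 .$$
The jobs for instruction $t$ form *stage* $t$. Each has processing time $tD+s$. The due date is $e_t+\theta+s$ for an option, and $e_t+B$ for a shift. Two estimates follow.

(a) Every due date in stage $t$ is within $2B$ of $e_t$.

(b) If the first $i\le T+1$ jobs processed belong to stages $t_1,\dots,t_i$, then the last of them completes within $B$ of $D(t_1+\dots+t_i)$.

Take an on-time set in EDD order. By (a), its stages satisfy $t_1\le t_2\le\cdots$. Since $3B<D$, (a) and (b) give
$$t_1+\dots+t_i\le t_i(t_i+1)/2,\qquad i\le T+1. \tag{3}$$
If $t_j\ge j$ for all $j<i$, then (3) gives $i(i-1)\le t_i(t_i-1)$. By induction, $t_i\ge i$. Hence, at most $T$ jobs are on time. If $T$ jobs are on time, then (3) with $i=T$ forces $t_j=j$ for every $j$.

Now choose one job from each stage. Let $y_t$ be $y$ plus the first $t$ chosen values of $s$. The job from stage $t$ completes at $e_t+y_t$. A shift job is always on time. An option job is on time if and only if $y_{t-1}\le\theta$. Choosing the smallest available $s$ at each step minimizes all the $y_t$ simultaneously. Thus, $T$ jobs can be on time exactly when the program succeeds.

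Let $\pi^*$ begin with one job from each of the stages $2,\dots,T$, in that order. By (b), the job from stage $t$ completes by $e_t-3B$, and is on time. All jobs of stage 1 are late in $\pi^*$, so $\pi^*$ does not have $T$ on-time jobs. This proves i and ii.

For the last statement, remove each term $c\Delta$ from its processing time, and subtract it from the due dates in its own stage and all later stages. Estimates (a) and (b) still hold. When one job is chosen from each stage, no lateness changes. The same proof therefore applies. $\square$

We next construct programs that read the digits of $\Delta$. Fix an integer $\ell\ge0$, and positive multiples $k$ and $m_\ell$ of 4. Let $m_i=m_\ell k^{\ell-i}$ and $I=[0,m_0-1]$. Define
$$\rho_i=\Delta-m_i\lfloor\Delta/m_i\rfloor\quad(0\le i\le\ell),\qquad x_i=\lfloor\rho_{i-1}/m_i\rfloor\quad(1\le i\le\ell).$$
Then $\rho_0=\Delta$, each *digit* $x_i$ lies in $\{0,\dots,k-1\}$, and $\rho_i=\rho_{i-1}-m_ix_i$.

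Call $\Delta$ *central* if $m_i/4\le\rho_i\le3m_i/4$ for $i=1,\dots,\ell$. This holds whenever
$$k/4\le x_i<3k/4\ \text{ for all } i,\qquad m_\ell/4\le\rho_\ell\le3m_\ell/4. \tag{4}$$

A program *adds $F(\Delta)$ with tolerance $M$* if it satisfies two conditions.

(T1) For every $\Delta\in I$ and initial value $y\ge-M$, it either fails or ends with value at least $y+F(\Delta)$.

(T2) For central $\Delta$ and $|y|\le M$, it succeeds and ends with value $y+F(\Delta)$.

If such a program is followed by one that adds $F'$ with tolerance $M+\sup|F|$, then together they add $F+F'$ with tolerance $M$.

The idea of the next result is to add a large multiple of $\rho_{i-1}$, so that a step can read $x_i$ from the register. The unwanted part of the multiple is then removed. Each further digit doubles the number of shifts.

**Lemma 4** *Let $\lambda\ge1$ and $c$ be integers with $|c|\le\lambda$. The following functions can be added with tolerance $\lambda m_i$:*

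*i. $c\rho_i$, for $0\le i\le\ell$;*

*ii. $c\rho_{i-1}+h(x_i)$, for $1\le i\le\ell$ and any monotone integer function $h$ on $\{0,\dots,k-1\}$ with $|h|\le\lambda m_{i-1}$.*

*In each case, the program has $2^i$ shifts, with coefficients at most $11^i\lambda$ in absolute value, and $2^i-1$ steps with $k$ options each.*

Proof. For $i=0$, part i needs one shift. For $i\ge1$, part i is the case $h(x)=-cm_ix$ of part ii. It remains to derive part ii at level $i$ from part i at level $i-1$.

Write $m=m_i$, $M=\lambda m$, $\rho=\rho_{i-1}$ and $x=x_i$. Then $mx\le\rho<m(x+1)$. For $j=0,\dots,k-1$, set
$$a=9\lambda,\quad\theta_j=am(j+1)-M-1,\qquad\text{if $h$ is nondecreasing;}$$
$$a=-9\lambda,\quad\theta_j=amj-M-1,\qquad\text{otherwise.}$$
The program has three parts.

1. Add $a\rho$.
2. Execute the step with options $(\theta_j,h(j))$, for $j=0,\dots,k-1$.
3. Add $(c-a)\rho$.

The first and third parts come from level $i-1$, with $11\lambda$ in place of $\lambda$. Their tolerance is
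$$11\lambda m_{i-1}\ge M+|a\rho|+|h(x)|. \tag{5}$$

Let $y\ge-M$, and suppose that the program does not fail. After the first part, the register is at least $y+a\rho\ge a\rho-M$. If $a>0$, then this exceeds $\theta_j$ for all $j<x$. If $a<0$, then it exceeds $\theta_j$ for all $j>x$. In both cases, the monotonicity of $h$ implies that the step adds at least $h(x)$. By (5), condition (T1) applies to the third part. This proves (T1) for the whole program.

Now let $\Delta$ be central and $|y|\le M$. After the first part, the register equals $y+a\rho$. Also, $\rho$ is at least $m/4$ from both $mx$ and $m(x+1)$. Hence,
$$\theta_x-(y+a\rho)\ge|a|m/4-2M-1=M/4-1\ge0 .$$
Option $x$ is available, so the step adds exactly $h(x)$. By (5), the third part adds exactly $(c-a)\rho$. This proves (T2). The size bounds follow by induction. $\square$

### 2.3 A Matching Lower Bound

Take $m_\ell=4$. Let PARITY be the program that adds $\rho_\ell$ with tolerance 4, and then executes a step with the single option $(1,0)$.

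The *test points* are the $2(k/2)^\ell$ values of $\Delta$ that satisfy (4) and have $\rho_\ell\in\{1,3\}$. In increasing order, they alternate between $\rho_\ell=1$ and $\rho_\ell=3$. At a test point, and for $|y|\le4$,
$$\text{PARITY succeeds from $y$ if and only if } y\le1-\rho_\ell. \tag{6}$$

**Theorem 3** *There are parametric instances of $1||\sum U_j$ with at most $n$ jobs that satisfy each of the following.*

*i. For $n\ge16\mu$: the due dates are fixed, at most $\mu$ jobs move, and $\mathrm{ch}(z^*)\ge(n/(4\mu))^L$.*

*ii. For large $n$ and $22\le\mu\le n$: the due dates are fixed, at most $\mu$ jobs move, every $\delta_j\in\{-1,0,1\}$, and $\mathrm{ch}(z^*)=n^{\Omega(\log\mu)}$.*

*iii. For large $n$: only due dates move, and $\mathrm{ch}(z^*)=n^{\Omega(\log n)}$.*

Proof. Apply Lemma 3 to PARITY. The instance has at most $2^\ell(k+1)$ jobs, of which at most $2^\ell$ move. By (6) with $y=0$, the value of $z^*$ differs at consecutive test points. Thus,
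$$\mathrm{ch}(z^*)\ge2(k/2)^\ell-1\ge(k/2)^\ell .$$

For part i, let $\ell=L$, and let $k$ be the largest multiple of 4 with $2^L(k+1)\le n$. Then $k>n/\mu-5\ge n/(2\mu)$.

For part ii, let $\ell=\lfloor\log_{22}\min\{\mu,\sqrt n\}\rfloor$, and let $k$ be the largest multiple of 4 with $k+1\le\sqrt n$. Replace the shifts by at most $22^\ell$ unit shifts. There are then at most $22^\ell(k+1)\le n$ jobs.

For part iii, use the parameters of part i with $\mu=\lfloor\sqrt n\rfloor$, and the last statement of Lemma 3. $\square$

Theorems 1 and 3 answer Question A. For general $\mu\ge2$, the lower bound in Table 1 follows from part i with $\min\{\mu,\lfloor\sqrt n\rfloor\}$ moving jobs.

These instances also need many different solutions. The values of $\Delta$ for which a given set of $T$ jobs can be on time form an interval. Therefore, no such set serves two of the $(k/2)^\ell$ test points with $\rho_\ell=1$.

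## 3 Preemptive Total Completion Time

This section answers Question B. We use the theorem of Schrage (1968) that, at every time, the SRPT schedule has completed at least as many jobs as any other schedule. We also use the standard reversal of time. A set of jobs can be completed by time $s$ if and only if it can be on time with due dates $-r_j$ and machine start time $-s$. Consequently, Theorem 1 bounds the changes in the number of jobs that SRPT completes by time $s$.

These counts alone do not determine the sequence. We also need to know where each new job enters the priority order.

Index the jobs so that $r_1\le\dots\le r_n$, consistently with the tie breaking rule. Let $R_i(s)$ be the remaining processing time of job $i$ at time $s$. Only the job with highest priority is processed, so the priority order of two unfinished jobs never reverses. Hence, for $i<t$, job $i$ completes before job $t$ if and only if $R_i(r_t)\le p_t$. Define:

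- $\kappa_t(s)$, the number of jobs completed by time $s$ when SRPT is applied to jobs $1,\dots,t-1$ alone;
- $S_t=\{i<t\mid p_i\le p_t\}$;
- $\tau_t$, the smallest index $\tau\le t$ that maximizes $r_\tau+\sum_{i\in S_t,\,i\ge\tau}p_i$;
- $q_t=\min\{\kappa_\tau(r_\tau)+1,\ \kappa_\tau(r_\tau+p_t)\}$, where $\tau=\tau_t$.

The next result uses a busy period argument of the kind that is familiar from the queueing analysis of SRPT (Schrage and Miller, 1966).

**Lemma 5** *The jobs $i<t$ that complete before job $t$ are those in $S_t$, together with the first $q_t$ of the jobs $1,\dots,\tau_t-1$ to complete.*

Proof. Write $\tau=\tau_t$. The jobs in $S_t$ complete before $t$. For $\tau<u\le t$, the choice of $\tau$ gives
$$r_\tau+\sum_{i\in S_t,\ \tau\le i<u}p_i\ge r_u .$$
Thus, at every time in $[r_\tau,r_t)$, some job of $S_t$ is released and unfinished. No job with remaining time greater than $p_t$ is processed in this interval. Therefore, a job $i<t$ outside $S_t$ completes before $t$ if and only if $i<\tau$ and $R_i(r_\tau)\le p_t$.

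Suppose that such a job $i$ is unfinished at $r_\tau$. We claim that it has the highest priority among the unfinished jobs in $1,\dots,\tau-1$. Assume otherwise. Since $p_i>p_t$, job $i$ has received some processing before $r_\tau$. Let $s\le r_\tau$ be the time at which this processing last ends.

Let $H$ be the set of jobs $j<\tau$ that are released in $[s,r_\tau]$ and have priority over $i$. Each $j\in H$ has $p_j\le R_i(r_\tau)\le p_t$, so $H\subseteq S_t$. Every other job that is released before $s$ and unfinished at $s$ has lower priority than $i$. Hence, the machine processes jobs of $H$ throughout $[s,r_\tau)$, and by our assumption some job of $H$ is unfinished at $r_\tau$. For $u=\min H$, it follows that
$$r_u+\sum_{j\in S_t,\ u\le j<\tau}p_j\ \ge\ s+\sum_{j\in H}p_j\ >\ r_\tau .$$
This contradicts the choice of $\tau$, and proves the claim.

Exactly $\kappa_\tau(r_\tau)$ of the jobs $1,\dots,\tau-1$ are complete at $r_\tau$. A next one exists and has remaining time at most $p_t$ if and only if $\kappa_\tau(r_\tau+p_t)>\kappa_\tau(r_\tau)$. The lemma follows. $\square$

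An *SRPT range* is an interval on which the sequence of job pieces is constant, and the start and end times of all pieces are affine. The size of a partition of $I$ into SRPT ranges bounds both the number of sequence changes and the number of breakpoints of $z^*$.

**Theorem 4** *For a parametric instance of $1|r_j,pmtn|\sum C_j$ with at most $\mu$ moving jobs, $I$ can be partitioned into $n^{O(\log2\mu)}$ SRPT ranges. If the release dates are fixed, then $O(\mu^2n(3\mu n)^L)$ ranges suffice.*

Proof. Let $\kappa_t^-$ be the number of jobs that complete strictly before $r_t$. Consider an interval on which the order of the release dates, including ties, is fixed, and on which
$$S_t,\quad\tau_t,\quad\kappa_t(r_t),\quad\kappa_t^-,\quad q_t\qquad(t=1,\dots,n) \tag{7}$$
are constant. By Lemma 5 and induction on $t$, the completion order is constant. The values $\kappa_t(r_t)$ and $\kappa_t^-$ then fix the order of all releases and completions, including ties.

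Between consecutive events, the machine processes the available job that completes first, if any job is available. Thus, the sequence of pieces is constant. Each completion time equals the time of the previous event plus the job's remaining work. By induction over the events, all event times are affine. The interval is therefore an SRPT range, and it suffices to count the changes in (7).

First, let the release dates be fixed, and set $Z=2(3\mu n)^L$.

*The pairs $(S_t,\tau_t)$.* The set $S_t$ changes at most $\mu$ times if job $t$ is fixed, and at most $n-1$ times if it moves. While $S_t$ is constant, the affine functions that define $\tau_t$ have at most $\mu+1$ different slopes. Then $\tau_t$ takes at most $\mu+1$ values, each on an interval. Hence, $(S_t,\tau_t)$ is constant on each of at most $(\mu+1)^2$ intervals for a fixed job, and $n(\mu+1)$ intervals for a moving job.

*The counts.* By Theorem 1, $\kappa_t(r_t)$ changes fewer than $Z$ times. On any finite set of parameter values, $\kappa_t^-$ equals $\kappa_t(r_t-\epsilon)$ for a sufficiently small $\epsilon>0$. The same bound therefore holds for $\kappa_t^-$.

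*The value $q_t$ for a fixed job.* While $\tau_t$ is constant, Theorem 1 applies to both terms in the definition of $q_t$. Thus, $q_t$ changes $O(\mu^2Z)$ times.

*The value $q_t$ for a moving job.* Partition $I$ into at most $n(\mu+1)+nZ$ intervals on which $\tau=\tau_t$ and all $\kappa_u(r_u)$ are constant. After time reversal, the numbers $\kappa_u(r_u)$ are the numbers $\nu(\cdot,n)$. Consider the first completion after $r_\tau$ in the schedule of jobs $1,\dots,\tau-1$, if there is one. Its time is the negative of one of the functions $g$, and is concave by Lemma 1. This time therefore exceeds $r_\tau+p_t$ on a subinterval. Hence, $q_t$ changes at most twice on each interval.

Summing over at most $n$ fixed jobs and $\mu$ moving jobs gives $O(\mu^2nZ)$ ranges.

In the general case, first partition $I$ into at most $n^2$ intervals according to the order of the release dates. On each, every pair $(S_t,\tau_t)$ changes at most $n^2$ times. Part ii of Theorem 1 applies to each of the $O(n^2)$ functions $\kappa_\tau(r_\tau)$, $\kappa_\tau^-$ and $\kappa_\tau(r_\tau+p_t)$. Together, these determine (7). $\square$

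The additional factor of $n$ in Theorem 4 is necessary.

**Theorem 5** *Let $n\ge32\mu$ and $q=\lfloor n/2\rfloor$. Consider parametric instances of $1|r_j,pmtn|\sum C_j$ with fixed release dates, at most $n$ jobs, and at most $\mu$ moving jobs. In some such instance, the SRPT sequence changes at least $q(q/(4\mu))^L$ times. In some such instance, $z^*$ has at least half this number of breakpoints. Parts ii and iii of Theorem 3 also hold for both counts, with release dates in place of due dates.*

Proof. Take an instance from the proof of Theorem 3 with at most $q$ jobs. Let $E$ be a constant upper bound on its due dates, and set $r_j=E-d_j$. The number of jobs that SRPT completes by $E-y$ is the maximum number of on-time jobs for start time $y$.

All jobs are released before $E-4$. By Lemma 3, the first $T-1$ completions occur by $E-4$, and any completion after the $T$th occurs after $E+4$. Let $C(\Delta)$ be the time of the $T$th completion. It is the smallest makespan of any $T$ jobs, so it is continuous. By (6), it alternates between $E$ and $E+2$ at consecutive test points.

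Let $\gamma=2/(q+1)$ and $u_i=E+i\gamma$. Form a second instance by adding $q$ fixed jobs of length $\epsilon=\gamma/(4q+4)$, released at $u_1,\dots,u_q$. Suppose that, for some $i\in\{0,\dots,q\}$,
$$u_i+\gamma/4<C(\Delta)<u_{i+1}-\gamma/4. \tag{8}$$
Then each new job is processed as soon as it is released. Exactly $i$ new jobs complete before the $T$th original completion, which is delayed by $i\epsilon$. Every later original completion is delayed by $q\epsilon$. Thus, the two optimal costs differ by $i\epsilon$ plus a constant that is independent of $i$ and $\Delta$.

Between any two consecutive test points, continuity shows that (8) holds on a nondegenerate interval for each $i$. The sequence of the second instance therefore changes at least $q$ times between these points. The difference of the two costs also has at least $q$ breakpoints there. Each of these is a breakpoint of one of the two costs. Multiplying by the number of pairs of consecutive test points proves all the claims. $\square$

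## 4 Computational Complexity

Theorem 3 shows that SWEEP can need quasi-polynomial time. It leaves open whether STABILITY can be solved faster without listing the ranges. We exclude this under two standard hypotheses (see Impagliazzo and Paturi, 2001). Let $v$ be the number of variables in a formula.

- The *Exponential Time Hypothesis* (ETH) states that, for some $\eta>0$, 3-SAT cannot be solved in $O(2^{\eta v})$ time.
- The *Strong Exponential Time Hypothesis* (SETH) states that, for every $\eta>0$, there is a $w$ such that $w$-SAT cannot be solved in $O(2^{(1-\eta)v})$ time.

The reduction divides the variables into blocks, as in Pătraşcu and Williams (2010), and stores their values in the digits of $\Delta$. Condition (T1) ensures that no real value of $\Delta$ produces a false solution.

**Lemma 6** *Fix $w\ge3$. Let $\ell\ge1$ and $\mu_0=(\ell w)^w2^{\ell+3}$. Consider a $w$-SAT formula that is not satisfied when all variables are false. In $2^{v/\ell}(\mu_0v)^{O(1)}$ time, we can construct an instance of STABILITY whose answer is yes if and only if the formula is unsatisfiable. Its due dates are fixed, and at most $\mu_0$ jobs move. Alternatively, within the same form of time bound, at most $11^\ell\mu_0$ jobs move and every $\delta_j\in\{-1,0,1\}$.*

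Proof. Let $b=\lceil v/(\ell w)\rceil$. Add unused variables if necessary, and form $\ell w$ blocks of $b$ variables. Set
$$k=2^{wb+1}=O(2^{v/\ell}),\qquad m_\ell=4k^2 .$$
The last $wb$ bits of digit $x_i$ give values to blocks $(i-1)w+1,\dots,iw$. Thus, every $\Delta\in I=[0,m_0-1]$ encodes an assignment. The integers in $[k/4,3k/4)$ include every residue modulo $k/2$. By (4), every assignment is encoded by a central integer $\Delta$.

Let $G$ be a set of $w$ blocks. Let $J\in\{0,\dots,k/2-1\}$ be the integer whose bits are the values of the variables in $G$. Then $J=\sum_ih_i(x_i)$, where each $h_i$ is an integer function with $0\le h_i<k/2$. Call a value of $J$ *allowed* if it satisfies every clause whose variables all lie in $G$.

For $\alpha\in\{1,-2\}$, we can add $\alpha J$ with tolerance $k$. For each $i$, first add the nondecreasing function $\alpha h_i(x_i)+kx_i$, and then add the nonincreasing function $-kx_i$. These functions and their partial sums are at most $2k^2$ in absolute value, and $k+2k^2\le m_\ell$. Hence, part ii of Lemma 4 applies with $c=0$ and $\lambda=1$, and the programs can be concatenated. Fewer than $2^{\ell+2}$ shifts are used.

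The *check* for $G$ is the following program.

1. Add $J$.
2. Execute a step with an option $(j,j)$ for each allowed value $j$, and for $j=k/2$.
3. Add $-2J$.

Suppose that the check starts from $y\ge0$ and does not fail. By (T1), the register is at least $y+J$ before the step. The step therefore adds at least $J$, and at least $J+1$ if $J$ is not allowed. So the check ends with value at least $y$, and at least $y+1$ if $J$ is not allowed. On the other hand, if $\Delta$ is central, $y=0$ and $J$ is allowed, then by (T2) the register takes the values $J$, $2J$ and $0$.

The complete program performs the checks for all sets $G$, and then a step with the single option $(0,0)$. Every clause is covered by some $G$. Starting from 0, the program fails for every real $\Delta\in I$ that encodes a nonsatisfying assignment. It succeeds for every central $\Delta$ that encodes a satisfying assignment.

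Apply Lemma 3, and take the sequence $\pi^*$ that it provides. This sequence is optimal exactly where the program fails. It is optimal at $\Delta=0$, which sets all variables to false. It is optimal throughout $I$ if and only if the formula is unsatisfiable.

The program has at most $\mu_0$ shifts, with coefficients at most $11^\ell$ in absolute value. It has at most $\mu_0$ steps, with at most $k$ options each. All numbers have $O(v+\ell)$ bits. This gives the stated time and size. Replacing the shifts by unit shifts gives the alternative version. $\square$

**Theorem 6** *Consider STABILITY with fixed due dates, and let $\phi$ be any function.*

*i. Under ETH, it cannot be solved in $\Lambda^{o(\log\Lambda)}$ time or in $\phi(\mu)\Lambda^{o(\log\mu)}$ time, even if every $\delta_j\in\{-1,0,1\}$.*

*ii. Under SETH, it cannot be solved in $\phi(\mu)\Lambda^{(1-\epsilon)\log_2\mu+O(1)}$ time for any $\epsilon\in(0,1)$.*

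Proof. We first test the assignment in which all variables are false, and then apply Lemma 6.

For part i, take $w=3$ and use unit shifts. Then $\mu\le2^{O(\ell)}$ and $\Lambda\le2^{v/\ell+O(\ell)}v^{O(1)}$. With $\ell=\lceil\sqrt v\rceil$, we have $\Lambda\le2^{O(\sqrt v)}$, and the first running time solves 3-SAT in $2^{o(v)}$ time. For the second running time, the exponent of $\Lambda$ is $o(\ell)$. Given any $\eta>0$, a sufficiently large constant $\ell$ then solves 3-SAT in $O(2^{\eta v})$ time. Both conclusions contradict ETH.

For part ii, fix any $w\ge3$. Then $\log_2\mu_0=\ell+O(\log\ell)$. For constant $\ell$, the assumed algorithm runs in time
$$\left(2^{v/\ell}v^{O(1)}\right)^{(1-\epsilon)\ell+O(\log\ell)} .$$
If $\ell$ is sufficiently large in terms of $w$ and $\epsilon$, then this time and the time for the reduction are both $O(2^{(1-\epsilon/2)v})$. Since $w$ is arbitrary, this contradicts SETH. $\square$

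Theorems 2 and 6 answer Question C. In particular, STABILITY has a quasi-polynomial algorithm, but has no polynomial algorithm unless ETH fails.

**Remark 2** The cost of $\pi^*$ in Lemma 6 is constant, and every satisfying assignment is encoded by an integer at which the program succeeds. Hence, Theorem 6 also applies to deciding whether $z^*$ is constant on $I$. It remains true if $\Delta$ is restricted to integers.

## 5 Concluding Remarks

For both problems studied here, dependent changes in $\mu\ge2$ jobs produce $n^{\Theta(\log\mu)}$ ranges in the worst case. When $\mu$ is fixed and only processing times move, we have found the exact degrees. For the late jobs problem with fixed due dates, changes in one direction can be analyzed in polynomial time. Under ETH, changes of equal size in opposite directions already require quasi-polynomial time.

Several questions remain. We have not determined the exact degree for fixed $\mu$ when due dates or release dates also move, or the constant in the exponent of $n^{\Theta(\log n)}$. It would also be useful to have bounds for data that depend on several parameters. Finally, our lower bounds use carefully coordinated due dates. We do not know whether small random perturbations of the data make the expected number of ranges polynomial.
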